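\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\CHB}{\textup{CHB}}
\newcommand{\CLB}{\textup{CLB}}
\newcommand{\Cut}{\textsc{Cut}}
\newcommand{\Eval}{\textsc{Eval}}
\newcommand{\E}{\mathbb{E}}

\title{A Tight Quadratic Query Bound for the Harmonic Hierarchy\\ of Fairness Notions in Cake Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic protocols, in the Robertson--Webb query model, that divide an entire cake among $n$ agents with additive valuations into possibly disconnected pieces. Mehra and Psomas introduced a hierarchy of fairness notions between proportionality and envy-freeness. An allocation is Complement Harmonically Bounded of order $k$ (\CHB-$k$) if, in every coalition $S$ of at most $k$ agents, each member values the coalition's pieces at $1/(n-|S|+1)$ or more in total. They showed that $O(n^4)$ queries suffice for \CHB-$n$, and that $\Omega(n^2)$ queries are necessary for \CHB-$2$.

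We close this gap with a deterministic protocol that computes a \CHB-$n$ allocation using $O(n^2)$ queries. Hence the deterministic query complexity of \CHB-$k$ is $\Theta(n^2)$ for every $2\le k\le n$.

We also consider $\delta$-\CLB-$n$, their relaxation of super envy-freeness. For every fixed $\delta>0$, we prove that its deterministic query complexity is $\Theta(n^3)$; their upper bound was $O(n^6)$. The cubic lower bound also applies to $(\delta/n)$-perfect allocations, on which the earlier \CHB-$n$ protocol is built.
\end{abstract}

\section{Introduction}

In the cake-cutting problem of Steinhaus~\cite{Ste48}, the interval $[0,1]$ is to be shared fairly by $n$ agents, each of whom measures it with her own probability measure. A protocol learns about these measures through the queries of Robertson and Webb~\cite{RW98,WS07}, and its cost is the number of queries it asks.

This cost depends sharply on the meaning of ``fairly.'' For \emph{proportionality}, where each agent must receive value at least $1/n$, the deterministic query complexity is $\Theta(n\log n)$~\cite{EP84,EP11}. For \emph{envy-freeness}, where no agent may prefer another's piece, $\Omega(n^2)$ queries are necessary~\cite{Pro09}, and a recent protocol of Aziz~\cite{Azi26} uses $O(n^6\log n)$.

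Mehra and Psomas~\cite{MP25} placed a chain of notions, \CHB-$1$, \dots, \CHB-$n$, between these two. The first is proportionality. The last requires that, for every $t$, each agent still sees value at least $1/(t+1)$ after any $t$ other agents walk away with their pieces. They proved a lower bound of $\Omega(n^2)$ for \CHB-$2$ and an upper bound of $O(n^4)$ for \CHB-$n$. These bounds leave open whether the cost keeps growing along the chain. In this paper we show that, up to a constant factor, it does not.

\subsection{Our contributions}

All our results concern deterministic protocols and complete allocations, and pieces may be disconnected. Only queries are counted. The constants in our main theorem are very large, and we have not tried to optimize them. Table~\ref{tab:results} summarizes the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Notion & Mehra and Psomas~\cite{MP25} & With this paper\\
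\midrule
\CHB-$k$, for any $2\le k\le n$ & $\Omega(n^2)$ and $O(n^4)$ & $\Theta(n^2)$\\
$\delta$-\CLB-$n$, for fixed $\delta>0$ & $O(n^6)$ & $\Theta(n^3)$\\
\bottomrule
\end{tabular}
\caption{Deterministic query complexity in the Robertson--Webb model.}
\label{tab:results}
\end{table}

Section~\ref{sec:tools} collects four subroutines. In Section~\ref{sec:main} we use them to prove our main result, Theorem~\ref{thm:main}: a \CHB-$n$ allocation can be computed with $O(n^2)$ queries.

The protocol of~\cite{MP25} begins with a near-perfect partition, in which every agent values every piece at $\Theta(1/n)$. We cannot afford this step. A quadratic budget lets all agents evaluate only $O(n)$ common intervals, which we call \emph{cells}, and an agent may have all of her value in a constant number of them. She will then see no value in most pieces. The \CHB-$n$ constraints permit this, provided that her own piece is large enough. Our task is therefore to raise such agents above $1/n$ while keeping everyone else at $1/n$ or more, with no error.

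The extra value comes from disagreement. We set aside a small region of the cake and deal its cells into $n$ bundles, one per agent. Let $D$ be the total $\ell_1$ distance between the agents' normalized valuations on this region and their average. An agent can find a bundle nearly worthless only by disagreeing with the average. A variance bound shows that, for a suitable deal, all such agents can be compensated at a total cost of $\gamma D/n$, where the constant $\gamma$ is as small as we like when the cells are fine enough. We choose the region where agents disagree \emph{least}. Trading elsewhere then creates a surplus of $\Omega(D/n)$, with a constant that does not depend on the fineness of the cells, and this surplus pays for the compensation. Agents whose value is concentrated on few cells are treated differently: they receive a large value outright, and their cells are scattered over many bundles.

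It remains to turn these fractional trades into pieces. Division with unequal shares has no protocol bounded in $n$ alone~\cite{CF20}, an obstacle already noted in~\cite{MP25}. However, if $D\ge 1/(2n)$, the surplus also pays for rounding all shares to multiples of $1/\mathrm{poly}(n)$, and such shares are cheap to realize. If $D<1/(2n)$, then nobody needs compensation, and the Last Diminisher variant of~\cite{MP25} finishes the job.

Section~\ref{sec:lower} contains lower bounds. For completeness, we include a short proof of the $\Omega(n^2)$ bound of~\cite{MP25}. We then prove that, for fixed $\delta>0$, it takes $\Omega(n^3)$ queries to ensure that no agent values another's piece above $(1+\delta)/n$ (Theorem~\ref{thm:cubic}). In particular, substituting a faster near-perfect partition routine into the protocol of~\cite{MP25} cannot give a subcubic bound.

Lastly, in Section~\ref{sec:clb} we compute a proportional and $(\delta/n)$-perfect allocation, which is $\delta$-\CLB-$n$, using $O(n^3/\delta)$ queries for any $0<\delta\le1$ (Theorem~\ref{thm:clb}). The bound in~\cite{MP25} is $O\big(\frac{n^6}{\delta}\cdot\frac{\ln(n/\delta)}{\ln n}\big)$. Our bound is optimal for fixed $\delta$; we make no such claim about its dependence on $\delta$.

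\subsection{Related work}

The closest work is that of Mehra and Psomas~\cite{MP25}. Besides their definitions, we use their cut-and-match version of Last Diminisher (Lemma~\ref{lem:sweep}), and their observation that proportionality and a lower bound on the value of every piece together imply \CHB-$n$.

Complete envy-free allocations are \CHB-$n$, so every envy-free protocol also solves our problem. The first bounded one for all $n$ is due to Aziz and Mackenzie~\cite{AM16}. Ye and Bai~\cite{YB26} reduced the bound to $n^{O(1)}2^n$. Mackenzie and Suzuki~\cite{MS26} gave a randomized protocol with polynomially many expected queries, and Farhadi and Hajiaghayi~\cite{FH26} improved its exponent. Aziz~\cite{Azi26} obtained the deterministic $O(n^6\log n)$ bound, and reports a later randomized bound of $\widetilde O(n^5)$ by Mackenzie and Suzuki. All of these exceed $O(n^4)$, which is the best bound for \CHB-$n$ that we know of in the literature.

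Our subroutines rest on known ideas. Merging the agents' quantile marks and evaluating the resulting intervals is the usual route to $\epsilon$-perfect allocations~\cite{BM15,BN22}. Keeping only every $n$-th mark is the regular sampling trick from parallel sorting~\cite{SS92}. We balance cells by the method of Beck and Fiala~\cite{BF81}; see~\cite{DS03} for several colors. Making a fractional division sparse before cutting appears in Alon and Graur~\cite{AG21} and in~\cite{MS26,Azi26}; Aziz uses it to obtain near-perfect shares at a cost logarithmic in the precision. Mackenzie and Suzuki~\cite{MS26} also pay compensation in cake. Rational shares are realized by the protocol of Cseh and Fleiner~\cite{CF20}. Finally, the fact that disagreement allows everyone to receive more than $1/n$ is classical~\cite{DS61}, as is the rule of dividing in proportion to densities. Claim~\ref{clm:market} uses quantitative forms of both.

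\section{Preliminaries}

The cake is $[0,1]$ and the set of agents is $N=\{1,\dots,n\}$. The valuation $V_i$ of agent $i$ is a probability measure on the cake with a density, which may vanish in places. A \emph{piece} is a finite union of intervals. We ignore endpoints throughout, so two pieces \emph{meet} only if their intersection has positive length. An \emph{allocation} $A=(A_1,\dots,A_n)$ consists of disjoint pieces, and is \emph{complete} if they cover the cake. For $S\subseteq N$, let $A_S=\bigcup_{j\in S}A_j$ and $\bar S=N\setminus S$.

\subsection{Robertson--Webb Model}

A protocol has access to two queries. The query $\Eval_i(I)$ returns $V_i(I)$ for an interval $I$. The query $\Cut_i(x,v)$, where $0\le v\le V_i([x,1])$, returns the least $y\ge x$ with $V_i([x,y])=v$. Computation on the answers is free.

\subsection{Fairness notions}

An allocation is \textbf{proportional} if $V_i(A_i)\ge 1/n$ for every $i$, and \textbf{$\epsilon$-perfect} if $|V_i(A_j)-1/n|\le\epsilon$ for every $i$ and $j$. We include completeness in the next two definitions.

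\begin{definition}[\CHB-$k$~\cite{MP25}]
A complete allocation is \CHB-$k$ if $V_i(A_{\bar S})\le\frac{n-|S|}{n-|S|+1}$ whenever $i\in S\subseteq N$ and $|S|\le k$.
\end{definition}

Writing $t=n-|S|$ for the number of outsiders, the constraint for $i$ and $S$ is equivalent to
\begin{equation}\label{eq:chb}
V_i(A_S)\ \ge\ \frac1{t+1}\ =\ \frac1n+\frac{|S|-1}{n(t+1)}.
\end{equation}
For $t=0$ it follows from completeness.

\begin{definition}[$\delta$-\CLB-$k$~\cite{MP25}]
A complete allocation is $\delta$-Complement Linearly Bounded of order $k$ ($\delta$-\CLB-$k$) if it is proportional and $V_i(A_{\bar S})\le(1+\delta)\frac{n-|S|}{n}$ whenever $i\in S\subseteq N$ and $2\le|S|\le k$.
\end{definition}

For $n\ge3$, a complete and proportional allocation is $\delta$-\CLB-$n$ if and only if
\begin{equation}\label{eq:clb}
V_i(A_j)\le\frac{1+\delta}{n}\qquad\text{for all } i\ne j.
\end{equation}
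Indeed, these are the constraints with $|S|=n-1$, and the others are sums of them.

\section{Subroutines}\label{sec:tools}

The first subroutine produces intervals that are small for all agents \emph{combined}.

\begin{lemma}\label{lem:cells}
Let $0<\eta\le1$. With $O(n^2/\eta)$ queries, one can partition the cake into at most $\lceil2/\eta\rceil n$ intervals, called cells, and learn $V_i(c)$ for every agent $i$ and cell $c$, so that $\sum_{i\in N}V_i(c)\le\eta$ for every cell $c$.
\end{lemma}

\begin{proof}
Let $q=\lceil2/\eta\rceil n$. Each agent $i$ marks the points $\Cut_i(0,l/q)$ for $l=1,\dots,q-1$. Sort all marks, with multiplicity, and cut at those of rank $n,2n,\dots,(q-1)n$. This gives at most $q$ cells, and every agent evaluates each of them. We have used at most $2nq$ queries.

If $k_i$ of agent $i$'s marks lie in the interior of a cell $c$, then $V_i(c)\le(k_i+1)/q$. Since $\sum_ik_i<n$, we get $\sum_iV_i(c)<2n/q\le\eta$.
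\end{proof}

From now on, we identify a set of cells with its union. The second subroutine is a multicolor form of the Beck--Fiala theorem~\cite{BF81,DS03}, and needs no queries.

\begin{lemma}\label{lem:zones}
Let $f_1,\dots,f_r$ be nonnegative additive weights on a finite set $C$, with $\sum_af_a(c)\le\eta$ for all $c\in C$. Let $p_1,\dots,p_k\ge0$ sum to $1$. Then $C$ has a partition $Z_1,\dots,Z_k$ such that $|f_a(Z_z)-p_zf_a(C)|\le2\eta$ for all $a$ and $z$.
\end{lemma}

\begin{proof}
We maintain variables $y_{cz}\in[0,1]$ with $\sum_zy_{cz}=1$ for each $c$, starting from $y_{cz}=p_z$. Let $F$ be the set of pairs $(c,z)$ with $0<y_{cz}<1$; the other variables are frozen. Call $(a,z)$ \emph{active} if $\sum_{c:(c,z)\in F}f_a(c)>2\eta$.

Suppose $F\neq\emptyset$. Over all pairs $(a,z)$, these sums add up to at most $\eta|F|$, so fewer than $|F|/2$ pairs are active. An element $c$ that occurs in $F$ occurs at least twice, so at most $|F|/2$ elements occur. Hence some nonzero direction supported on $F$ preserves $\sum_zy_{cz}$ for all $c$, and $\sum_cf_a(c)y_{cz}$ for all active $(a,z)$. Move in this direction until another variable freezes, and repeat.

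In the end, $y$ describes a partition. The sum $\sum_cf_a(c)y_{cz}$ equals $p_zf_a(C)$ at the first moment when $(a,z)$ is inactive, and it changes by at most $2\eta$ afterwards.
\end{proof}

The third subroutine is the cut-and-match Last Diminisher of~\cite{MP25}, except that the last agent also takes only what she is due. Given an order on a set $R$ of cells, we lay them end to end and speak of \emph{prefixes} and \emph{segments} of $R$.

\begin{lemma}\label{lem:sweep}
Let $B_1,\dots,B_n,R$ be disjoint, possibly empty, sets of cells with union $W$, and fix an order on $R$. Suppose that $V_i(B_j)\le V_i(W)/n$ for all $i,j$. With $O(n^2)$ queries, one can find a permutation $\pi$ and disjoint segments $R_1,\dots,R_n$ of $R$ such that $V_i(B_{\pi(i)}\cup R_i)=V_i(W)/n$ for all $i$.
\end{lemma}

\begin{proof}
We serve one agent per round. The invariant is that, when $k$ agents and $k$ of the sets $B_j$ remain, each remaining agent $i$ values the rest of $W$ at $kV_i(W)/n$ or more.

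Let $b_i$ be her value for her favorite remaining $B_j$. The rest of $R$ is worth at least $k(V_i(W)/n-b_i)\ge V_i(W)/n-b_i\ge0$ to her. She can therefore mark a prefix of it worth exactly $V_i(W)/n-b_i$. An agent with the earliest mark leaves with her prefix and her favorite $B_j$. Each other remaining agent $i$ values these at $V_i(W)/n$ or less in total, so the invariant is preserved.

As the values of all cells are known, a mark costs at most one \Eval, on the partly consumed cell, and one \Cut.
\end{proof}

A \emph{fractional allocation} of a set $Y$ of cells is an array $x_{ic}\ge0$ with $\sum_ix_{ic}\le1$ for all $c\in Y$. Its value to agent $i$ is $V_i(x)=\sum_{c\in Y}x_{ic}V_i(c)$. The last subroutine converts fractions into pieces.

\begin{lemma}\label{lem:realize}
Let $x$ be a fractional allocation of a set $Y$ of $m$ cells, and let $Q\ge2$ be an integer. With $O((m+n)\log Q)$ queries, one can find disjoint pieces $F_1,\dots,F_n\subseteq Y$ with $V_i(F_i)\ge V_i(x)-1/Q$ for all $i$.
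\end{lemma}

\begin{proof}
We use the following theorem of Cseh and Fleiner~\cite{CF20}. Given $k$ agents with positive integer entitlements $e_1,\dots,e_k$ of sum $E$, an interval $I$ can be divided with $O(k\log(2E))$ queries so that each agent $i$ receives value at least $e_iV_i(I)/E$.

The fractional allocations $y$ with $V_i(y)\ge V_i(x)$ for all $i$ form a nonempty polytope. It has $m+n$ constraints besides nonnegativity, so any vertex $y$ has at most $m+n$ nonzero entries. Fix such a vertex. Divide each cell $c$ with entitlements $\lfloor Qy_{ic}\rfloor$, omitting agents whose entitlement or value for $c$ is zero. The entitlements in a cell sum to at most $Q$, so agent $i$ receives at least $(y_{ic}-1/Q)V_i(c)$ from $c$. Summing over cells gives the value bound, and the sparsity of $y$ gives the query bound.
\end{proof}

\section{A Quadratic Algorithm for CHB-\texorpdfstring{$n$}{n}}\label{sec:main}

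This section is devoted to our main theorem.

\begin{theorem}\label{thm:main}
There is a deterministic protocol that computes a \CHB-$n$ allocation using $O(n^2)$ \Cut\ and \Eval\ queries.
\end{theorem}

Algorithm~\ref{alg:chb} outlines the protocol for $n\ge10^6$. Each step is specified in the proof.

\begin{algorithm}[ht]
\DontPrintSemicolon
Compute cells by Lemma~\ref{lem:cells} with $\eta=10^{-13}$.\;
Group the cells into $75000$ small zones and $250$ large zones satisfying~\eqref{eq:zones}.\;
Divide the union $U$ of the small zones so that each piece meets at most three of them (Claim~\ref{clm:small}).\;
Let $X$ be a large zone of least disagreement $D$, and $Y$ the union of the other large zones.\;
Partition $X$ into bundles $B_1,\dots,B_n$ as in Claim~\ref{clm:bundles}.\;
\eIf{$D<1/(2n)$}{
  Allocate by Lemma~\ref{lem:sweep}, applied to $B_1,\dots,B_n$ and $R=Y$.\;
}{
  Relabel the bundles as in Claim~\ref{clm:shift}, and give $B_i$ to agent $i$.\;
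  Allocate by Lemma~\ref{lem:realize}, applied to the fractional allocation of Claim~\ref{clm:market} and $Q=500n^3$.\;
}
Give any remaining cake to agent $1$.\;
\caption{Computing a \CHB-$n$ allocation with $O(n^2)$ queries}\label{alg:chb}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n<10^6$, we apply Theorem~\ref{thm:clb}, whose proof uses only Section~\ref{sec:tools}, with $\delta=1/2$. With a bounded number of queries, it gives a complete and proportional allocation with $V_i(A_j)\ge1/(2n)$ for all $i,j$. This implies~\eqref{eq:chb} for every $t\ge1$. From now on, assume $n\ge10^6$, and compute cells with $\eta=10^{-13}$.

\paragraph{Zones.}
For each agent $i$, sort the cells by nonincreasing $V_i$. Let $H_i$, her \emph{heavy} cells, be the shortest initial part of this list with value at least $1/2$. Let $L_i$, her \emph{light} cells, be the rest. Both $V_i(H_i)$ and $V_i(L_i)$ are within $\eta$ of $1/2$. Let $u_i>0$ be her value for the last heavy cell. Thus heavy cells are worth at least $u_i$ to her, and light cells at most $u_i$. Set
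\[
r_i=\frac{u_i}{100\eta}=10^{11}u_i .
\]
Call agent $i$ \emph{diffuse} if $r_i<20/n$.

Apply Lemma~\ref{lem:zones} to the $2n$ weights $V_i(\,\cdot\cap H_i)$ and $V_i(\,\cdot\cap L_i)$, which sum to at most $\eta$ on each cell. We ask for $75000$ \emph{small zones} of proportion $10^{-5}$, and $250$ \emph{large zones} of proportion $10^{-3}$. In a zone $Z$ of proportion $p$, each of the weights is within $3\eta$ of $p/2$. In particular, for every $i$,
\begin{equation}\label{eq:zones}
V_i(Z\cap H_i),\ V_i(Z\cap L_i)\in[0.45p,\ 0.55p],\qquad\text{and hence}\qquad V_i(Z)\in[0.9p,\ 1.1p].
\end{equation}

The small zones take care of coalitions with few outsiders. Order their union $U$ zone by zone, and apply Lemma~\ref{lem:sweep} with $R=U$ and all $B_j$ empty. Each agent receives her segment. For $z=1,\dots,75000$, agent $z$ also receives whatever is left of the $z$-th small zone. Let $A$ denote the final allocation.

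\begin{claim}\label{clm:small}
For every agent $i$, we have $V_i(A_i\cap U)\ge V_i(U)/n$, and $V_i(A_S)\ge1/2$ whenever $|\bar S|\le5000$.
\end{claim}

\begin{proof}
The first statement is given by Lemma~\ref{lem:sweep}. A segment is worth at most $1/n\le10^{-6}$ to its owner, who values each small zone at $9\cdot10^{-6}$ or more. So a segment contains no whole zone, and meets at most two. Thus each $A_j$ meets at most three small zones. If $|\bar S|\le5000$, at least $60000$ small zones lie inside $A_S$, and they are worth at least $0.54$ to every agent.
\end{proof}

\paragraph{Disagreement.}
For a large zone $Z$ and a cell $c\in Z$, define
\[
P_i^Z(c)=\frac{V_i(c)}{V_i(Z)},\qquad \mu^Z(c)=\frac1n\sum_{i\in N}P_i^Z(c),\qquad d_i^Z=\|P_i^Z-\mu^Z\|_1\le2 .
\]
The \emph{disagreement} of $Z$ is $\sum_id_i^Z$. Let $X$ be a large zone of least disagreement, and let $Y$ be the union of the other $249$. We drop the superscript when $Z=X$, and write $D=\sum_id_i$. By~\eqref{eq:zones},
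\begin{equation}\label{eq:sizes}
\begin{aligned}
0.0009&\le V_i(X)\le0.0011, &\qquad V_i(X\cap L_i)&\ge0.00045,\\
1/5&\le V_i(Y)\le1/3, & V_i(Y\cap H_i)&\ge1/10.
\end{aligned}
\end{equation}
Let $h=10^{-6}/n$. Every cell $c\in X$ has $\mu(c)\le\eta/(0.0009n)\le h$. Moreover, if $i$ is diffuse, then $u_i<2\cdot10^{-10}/n$, so $P_i(c)\le u_i/0.0009\le h$ for every $c\in X\cap L_i$.

\paragraph{Bundles.}
Pad $X$ with dummy cells of value zero until its number of cells is a multiple of $n$. Sort the cells by nonincreasing $\mu$, and split the list into consecutive \emph{layers} of $n$ cells. A partition of $X$ into \emph{bundles} $B_1,\dots,B_n$ is \emph{layered} if each bundle has one cell from each layer. The ranges of $\mu$ within the layers add up to at most $\max_c\mu(c)\le h$, so any two bundles differ in $\mu$ by at most $h$. Their average is $1/n$, and therefore
\begin{equation}\label{eq:balanced}
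0.9/n\le\mu(B_j)\le1.1/n\qquad\text{for all } j.
\end{equation}
Agent $i$ \emph{misses} $B_j$ if $P_i(B_j)<0.2/n$. For a diffuse agent $i$, let $m_i$ be the number of bundles she misses. For every other agent, let $m_i=0$.

\begin{claim}\label{clm:bundles}
There is a layered partition with the following properties.
\begin{enumerate}
\item[(a)] $\sum_im_i\le nD/5000$.
\item[(b)] For every agent $i$ and every integer $t$ with $1\le t\le\min\{n/20,\,1/r_i\}$, any $t$ bundles together contain less than half of her value for $X\cap L_i$.
\end{enumerate}
\end{claim}

\begin{proof}
Assign each layer to the bundles by an independent, uniformly random bijection.

For (a), fix a diffuse agent $i$ and an index $j$. Let $P'(c)=\min\{P_i(c),h\}$. Light cells are not truncated, so $\sum_cP'(c)\ge0.00045/0.0011\ge0.4$. Since $0\le\mu(c)\le h$, we also have $|P'(c)-\mu(c)|\le\min\{h,|P_i(c)-\mu(c)|\}$. The variable
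\[
\xi=\sum_{c\in B_j}\big(P'(c)-\mu(c)\big)
\]
is a sum of independent terms, one for a uniformly random cell of each layer. Hence
\[
\E[\xi]=\frac{\sum_cP'(c)-1}{n}\ge-\frac{0.6}{n},\qquad
\operatorname{Var}[\xi]\le\frac1n\sum_{c\in X}\big(P'(c)-\mu(c)\big)^2\le\frac{h\,d_i}{n}.
\]
If $i$ misses $B_j$, then $\xi<-0.7/n$ by~\eqref{eq:balanced}. By Chebyshev's inequality, this has probability at most $100nh\,d_i=10^{-4}d_i$. Thus $\E[\sum_im_i]\le10^{-4}nD$. By Markov's inequality, (a) fails with probability at most $1/2$.

For (b), fix $i$, $t$ and a set $J$ of $t$ indices, and let $B_J=\bigcup_{j\in J}B_j$. Let $\nu$ be the probability distribution on the cells of $X\cap L_i$ that is proportional to $V_i$. Each cell has $\nu(c)\le u_i/0.00045\le r_i/16\le1/(16t)$. Draw $4t$ cells from $\nu$, independently of each other and of the partition. Let $\mathcal E$ be the event that they are distinct and all lie in $B_J$.

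Any $k$ distinct cells of one layer all lie in $B_J$ with probability $\binom tk/\binom nk\le(t/n)^k$. Layers are independent, so $\Pr[\mathcal E]\le(t/n)^{4t}$. On the other hand, fix a partition with $\nu(B_J)\ge1/2$. Whatever the earlier draws were, the next draw is a new cell of $B_J$ with probability at least $1/2-4t/(16t)=1/4$. So $\Pr[\mathcal E]\ge4^{-4t}\Pr[\nu(B_J)\ge1/2]$, and
\[
\Pr[\nu(B_J)\ge1/2]\le(4t/n)^{4t}.
\]
There are at most $(en/t)^t$ sets $J$. Using $256e<700$ and $t/n\le1/20$, the probability that (b) fails for this $i$ and $t$ is at most
\[
\big(700\,(t/n)^3\big)^t\le700\,t^3n^{-3}\,10^{1-t}.
\]
Since $\sum_{t\ge1}t^310^{1-t}<3$, a union bound over $i$ and $t$ shows that (b) fails with probability at most $2100/n^2<1/2$. Hence some partition satisfies both properties.
\end{proof}

Both properties can be checked from the known cell values. The protocol therefore takes the first layered partition that has them, using neither queries nor randomness. Relabeling the bundles does not affect the properties.

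\paragraph{Low disagreement.}
Suppose $D<1/(2n)$. Then $|P_i(B_j)-\mu(B_j)|\le d_i<0.5/n$, so~\eqref{eq:balanced} gives $0.4/n\le P_i(B_j)\le1.6/n$ for all $i,j$. By~\eqref{eq:sizes}, $V_i(B_j)\le V_i(X\cup Y)/n$, so Lemma~\ref{lem:sweep} applies with $R=Y$. Every agent $i$ receives one bundle, and a total value of $V_i(X\cup Y)/n$ from this step. Together with Claim~\ref{clm:small},
\begin{equation}\label{eq:low}
V_i(A_i)\ge\frac1n\qquad\text{and}\qquad V_i(A_j)\ge\frac{0.4\cdot0.0009}{n}\ge\frac1{5000n}\qquad\text{for all } i,j .
\end{equation}

\paragraph{High disagreement.}
Suppose $D\ge1/(2n)$. Agent $i$ will receive $B_i$, after a relabeling. Define her \emph{shortfall}, which may be negative, by
\[
\ell_i=V_i(X)\Big(1-n\min\{P_i(B_i),\,2/n\}\Big).
\]
Then $V_i(B_i)\ge(V_i(X)-\ell_i)/n$ and $\ell_i\ge-V_i(X)\ge-0.0011$.

\begin{claim}\label{clm:shift}
After some cyclic relabeling of the bundles, $\sum_i\ell_i/V_i(Y)\le D/100$.
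\end{claim}

\begin{proof}
Since $\mu(B_j)\le2/n$, capping $P_i(B_j)$ at $2/n$ lowers it by at most $\sum_{c\in B_j}|P_i(c)-\mu(c)|$. Hence $\sum_j\min\{P_i(B_j),2/n\}\ge1-d_i$. It follows that the average of $\ell_i$ over the $n$ cyclic relabelings is at most $V_i(X)d_i$. As $V_i(X)/V_i(Y)\le1/100$, the average of $\sum_i\ell_i/V_i(Y)$ is at most $D/100$.
\end{proof}

The next claim shows that the disagreement in $Y$ pays for the shortfalls, the missed bundles and the rounding error, all at once.

\begin{claim}\label{clm:market}
Let $Q=500n^3$. There is a fractional allocation $x$ of $Y$ such that, for every $i$,
\[
V_i(x)\ge\frac{V_i(Y)+\ell_i}{n}+\frac{20m_i}{n^2}+\frac1Q\qquad\text{and}\qquad V_i(x)\ge\frac53\,r_i .
\]
\end{claim}

\begin{proof}
We combine three fractional allocations.

\emph{Pairwise trades.} Consider a large zone $Z\ne X$ and an ordered pair $(i,j)\in N^2$, possibly with $i=j$. Let $E=\{c\in Z:P_i^Z(c)>P_j^Z(c)\}$, $a=P_i^Z(E)$ and $b=P_j^Z(E)$, so that $a-b=\frac12\|P_i^Z-P_j^Z\|_1$. For $c\in Z$, let
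\[
\phi(c)=\frac12+\frac12\Big(\mathbf 1_E(c)-\frac{a+b}{2}\Big)\in[0,1].
\]
The pair shares a $1/n^2$ fraction of each cell $c\in Z$: agent $i$ gets $\phi(c)/n^2$, and agent $j$ gets $(1-\phi(c))/n^2$. We have
\[
\sum_{c\in Z}\phi(c)P_i^Z(c)=\sum_{c\in Z}(1-\phi(c))P_j^Z(c)=\frac12+\frac{a-b}{4}=\frac12+\frac{\|P_i^Z-P_j^Z\|_1}{8}.
\]
Summing over the pairs $(i,j)$ and $(j,i)$, and using the triangle inequality, the $P_i^Z$-value that agent $i$ collects in $Z$ is
\[
\frac1n+\frac1{4n^2}\sum_j\|P_i^Z-P_j^Z\|_1\ \ge\ \frac1n+\frac{d_i^Z}{4n}.
\]
Doing this in all large zones $Z\ne X$ gives a fractional allocation $x'$ of $Y$ with
\[
V_i(x')\ge\frac{V_i(Y)+g_i}{n},\qquad\text{where}\quad g_i=\frac14\sum_{Z\ne X}V_i(Z)\,d_i^Z .
\]
Note that $0\le g_i\le V_i(Y)/2$. Every large zone has disagreement at least $D$, so
\begin{equation}\label{eq:gain}
\sum_ig_i\ge\frac{249\cdot0.0009}{4}\,D\ge\frac D{20}.
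\end{equation}

\emph{Shares proportional to values.} For $c\in Y$, let $a_{ic}=V_i(c)/V_i(Y)$ and $s_c=\sum_ja_{jc}$. Let $x''_{ic}=a_{ic}/s_c$, leaving cells with $s_c=0$ unallocated and omitting them from the sums below. Since $\sum_ca_{ic}=1$ and $\sum_cs_c=n$, the Cauchy--Schwarz inequality gives
\[
V_i(x'')=V_i(Y)\sum_c\frac{a_{ic}^2}{s_c}\ge\frac{V_i(Y)}{n}.
\]
By~\eqref{eq:sizes}, $a_{ic}\ge3V_i(c)$ and $s_c\le5\eta$. So $x''_{ic}\ge u_i/(2\eta)$ for every $c\in Y\cap H_i$, and
\[
V_i(x'')\ge\frac{u_i}{2\eta}\,V_i(Y\cap H_i)\ge\frac{u_i}{20\eta}=5r_i .
\]

\emph{Transfers.} Agent $i$ gets the same fraction $w_i$ of every cell of $Y$, where
\[
w_i=\frac1{nV_i(Y)}\left(\frac{V_i(Y)-g_i}{3}+\ell_i+\frac{20m_i}{n}+\frac nQ\right).
\]
We have $w_i\ge0$, because $(V_i(Y)-g_i)/3\ge V_i(Y)/6\ge1/30>-\ell_i$. Next, we use $1/5\le V_i(Y)\le1/3$, and then~\eqref{eq:gain}, Claim~\ref{clm:shift} and Claim~\ref{clm:bundles}(a):
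\begin{align*}
n\Big(\sum_iw_i-\frac13\Big)
&\le-\sum_ig_i+\sum_i\frac{\ell_i}{V_i(Y)}+\frac{100}{n}\sum_im_i+\frac{5n^2}{Q}\\
&\le-\frac D{20}+\frac D{100}+\frac D{50}+\frac1{100n}
\ =\ -\frac D{50}+\frac1{100n}\ \le\ 0 .
\end{align*}
The last step uses $D\ge1/(2n)$.

Therefore $x_{ic}=\frac13x'_{ic}+\frac13x''_{ic}+w_i$ is a fractional allocation. It satisfies $V_i(x)\ge\frac13V_i(x'')\ge\frac53r_i$, and
\[
V_i(x)\ge\frac{V_i(Y)+g_i}{3n}+\frac{V_i(Y)}{3n}+w_iV_i(Y)=\frac{V_i(Y)+\ell_i}{n}+\frac{20m_i}{n^2}+\frac1Q.\qedhere
\]
\end{proof}

We realize $x$ by Lemma~\ref{lem:realize}, at a loss of at most $1/Q$ per agent. Adding up agent $i$'s shares of $U$, $X$ and $Y$ gives
\begin{equation}\label{eq:own1}
V_i(A_i)\ge\frac{V_i(U)}{n}+\frac{V_i(X)-\ell_i}{n}+\frac{V_i(Y)+\ell_i}{n}+\frac{20m_i}{n^2}=\frac1n+\frac{20m_i}{n^2}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:own2}
V_i(A_i)\ge r_i .
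\end{equation}
If $r_i\le1/n$, this follows from~\eqref{eq:own1}. Otherwise, $V_i(A_i)\ge\frac53r_i-1/Q\ge r_i$.

\paragraph{Query complexity.}
Since $\eta$ is a constant, Lemma~\ref{lem:cells} uses $O(n^2)$ queries and creates $O(n)$ cells. Lemma~\ref{lem:sweep} is called at most twice, at a cost of $O(n^2)$. Lemma~\ref{lem:realize} is called at most once, at a cost of $O(n\log n)$. All other steps are finite computations on the known cell values. The total is $O(n^2)$.

\paragraph{Correctness.}
The last line of the algorithm makes the allocation complete, and preserves all the lower bounds above. Fix $i\in S\subseteq N$ and let $t=n-|S|$. We verify~\eqref{eq:chb}. For $t=0$ it holds by completeness, and for $1\le t\le5000$ by Claim~\ref{clm:small}. So let $t>5000$.

If $D<1/(2n)$, then~\eqref{eq:low} gives $V_i(A_S)\ge\frac1n+\frac{|S|-1}{5000n}$, which implies~\eqref{eq:chb}. If $D\ge1/(2n)$, there are three cases.
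\begin{enumerate}
\item \emph{$r_i\ge1/(t+1)$.} Agent $i$'s own piece suffices, by~\eqref{eq:own2}.
\item \emph{$r_i<1/(t+1)$ and $t\le n/20$.} Claim~\ref{clm:bundles}(b) applies to the $t$ bundles held outside $S$. Hence
\[
V_i(A_S)\ge\tfrac12V_i(X\cap L_i)\ge0.000225>\frac1{t+1}.
\]
\item \emph{$r_i<1/(t+1)$ and $t>n/20$.} Here $r_i<20/n$, so $i$ is diffuse and misses exactly $m_i$ bundles. Each bundle that she does not miss is worth at least $0.2\cdot0.0009/n\ge20/n^2$ to her, as $n\ge10^6$. The other members of $S$ hold at least $|S|-1-m_i$ such bundles. By~\eqref{eq:own1},
\[
V_i(A_S)\ge\frac1n+\frac{20m_i}{n^2}+\frac{20(|S|-1-m_i)}{n^2}=\frac1n+\frac{20(|S|-1)}{n^2}\ge\frac1n+\frac{|S|-1}{n(t+1)}.
\]
\end{enumerate}
Thus $A$ is \CHB-$n$, and Theorem~\ref{thm:main} is proved.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both proofs in this section use the active-interval method of Procaccia~\cite{Pro09}, in the following form. Run a deterministic protocol on an instance in which agent $i$ is uniform on $[0,1]$, and suppose that she answers $q_i$ queries. The points that occur in these queries and their answers split the cake into at most $2q_i+1$ intervals, her \emph{gaps}. Replace $V_i$ by any strictly positive density under which each gap is still worth its length. No answer changes, so the output does not change either. For any piece $E$, such a replacement can bring $V_i(E)$ arbitrarily close to either of
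\begin{enumerate}
\item[(i)] the total length of the gaps contained in $E$;
\item[(ii)] the total length of the gaps that meet $E$.
\end{enumerate}
Hence a guaranteed lower bound on $V_i(E)$ also holds for (i), and a guaranteed upper bound also holds for (ii).

\begin{theorem}[Mehra and Psomas~\cite{MP25}]\label{thm:quadratic}
Every deterministic protocol for \CHB-$2$ requires $\Omega(n^2)$ queries.
\end{theorem}

\begin{proof}
Let all agents be uniform. By proportionality, every piece has length exactly $1/n$. Fix $i\ne j$. By~\eqref{eq:chb} for $S=\{i,j\}$, the gaps of $i$ inside $A_i\cup A_j$ have total length at least $1/(n-1)>1/n$. So one of them meets $A_j$. Different agents $j$ give different gaps, and therefore $2q_i+1\ge n-1$. Summing over $i$ gives at least $n(n-2)/2$ queries.
\end{proof}

For $2\le k\le n$, \CHB-$n$ implies \CHB-$k$, which implies \CHB-$2$. By Theorems~\ref{thm:main} and~\ref{thm:quadratic}, all these notions have deterministic query complexity $\Theta(n^2)$. Near-perfect allocations are strictly harder to find.

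\begin{theorem}\label{thm:cubic}
Fix $\delta>0$. Every deterministic protocol that always outputs a complete allocation satisfying~\eqref{eq:clb} requires $\Omega(n^3)$ queries. In particular, this holds for $\delta$-\CLB-$n$ allocations, and for complete $(\delta/n)$-perfect allocations.
\end{theorem}

\begin{proof}
Let $n\ge4$ and $k=\lfloor n/4\rfloor$. Split the cake into intervals $J_1,\dots,J_k$ of equal length. For each $a$, let two agents be uniform on $J_a$. The remaining agents, at least $n/2$ of them, are uniform on $[0,1]$.

For all $j$ and $a$, one of the two agents on $J_a$ is different from $j$. By~\eqref{eq:clb}, the length of $A_j\cap J_a$ is at most $(1+\delta)/(nk)$. By completeness, a subinterval of $J_a$ of length $\lambda$ therefore meets at least $\lambda nk/(1+\delta)$ pieces.

Fix an agent $i$ who is uniform on $[0,1]$. Subdivide her gaps at the endpoints of the $J_a$. This gives $M\le2q_i+k$ intervals, with lengths $\lambda_1,\dots,\lambda_M$ that sum to $1$. For $j\ne i$, those that meet $A_j$ have total length at most $(1+\delta)/n$, by~\eqref{eq:clb} and (ii). Those that meet $A_i$ have total length at most $1$. Summing over all pieces, and applying the Cauchy--Schwarz inequality,
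\[
2+\delta\ \ge\ \frac{nk}{1+\delta}\sum_{l=1}^M\lambda_l^2\ \ge\ \frac{nk}{(1+\delta)M}.
\]
Thus $2q_i+k\ge nk/((1+\delta)(2+\delta))$, so $q_i=\Omega(n^2)$. This holds for at least $n/2$ agents.
\end{proof}

\section{An Algorithm for the Relaxation of CLB-\texorpdfstring{$n$}{n}}\label{sec:clb}

We now match Theorem~\ref{thm:cubic}. As in~\cite{MP25}, we form $n$ nearly equal pieces and a residue, and then cut and match. We also arrange the residue in zones of nearly equal value, so that a segment that is small for its owner is small for everyone.

\begin{theorem}\label{thm:clb}
For every $0<\delta\le1$, there is a deterministic protocol that computes a complete, proportional and $(\delta/n)$-perfect allocation using $O(n^3/\delta)$ \Cut\ and \Eval\ queries. This allocation is $\delta$-\CLB-$n$.
\end{theorem}

\begin{proof}
Let $\alpha=\delta/9$, and compute cells by Lemma~\ref{lem:cells} with $\eta=\alpha/(4n)$. Apply Lemma~\ref{lem:zones} to the weights $V_1,\dots,V_n$, asking for sets $B_1,\dots,B_n$ of proportion $(1-\alpha)/n$ and zones $Z_1,\dots,Z_n$ of proportion $\alpha/n$. For all $i,j$,
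\[
\frac{1-3\alpha/2}{n}\le V_i(B_j)\le\frac1n,\qquad \frac{\alpha}{2n}\le V_i(Z_j)\le\frac{3\alpha}{2n}.
\]
Apply Lemma~\ref{lem:sweep} to $B_1,\dots,B_n$ and $R=Z_1\cup\dots\cup Z_n$, ordered zone by zone. Agent $j$ receives $B_{\pi(j)}$, her segment $R_j$, and whatever is left of $Z_j$.

\paragraph{Query complexity.}
Lemma~\ref{lem:cells} uses $O(n^2/\eta)=O(n^3/\delta)$ queries, and Lemma~\ref{lem:sweep} uses $O(n^2)$ more.

\paragraph{Correctness.}
The allocation is complete by construction, and proportional by Lemma~\ref{lem:sweep}. The segment $R_j$ is worth at most $3\alpha/(2n)$ to agent $j$. So it contains at most three whole zones, and meets at most five. Hence $A_j$ consists of $B_{\pi(j)}$ and parts of at most six zones. For every agent $i$,
\[
\frac{1-\delta}{n}\ \le\ V_i(B_{\pi(j)})\ \le\ V_i(A_j)\ \le\ \frac1n+6\cdot\frac{3\alpha}{2n}\ =\ \frac{1+\delta}{n}.
\]
Thus the allocation is $(\delta/n)$-perfect. Summing the upper bound over $j\in\bar S$ shows that it is $\delta$-\CLB-$n$.
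\end{proof}

\end{document}
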